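\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mr}{\mathcal{M}_r}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\brho}{\boldsymbol\rho}

\begin{document}

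\title{An Order Barrier for Compositions of the\\ Projector-Splitting Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composing the projector-splitting integrator with its adjoint gives
low-rank methods of any classical order. We show that, with exactly
solved subflows, none of these methods has order greater than one
uniformly in the retained singular values. One family of autonomous
$6\times6$ equations $\dot A=M(A)+\eta R(A)$ serves for all consistent
compositions with real coefficients. The fields $M$ and $R$ are smooth,
compactly supported, and independent of the method and of the stepsize
$h$. The field $M$ is tangent to the rank-two manifold, and $\eta>0$ is
arbitrarily small. If the second singular value of the rank-two initial
matrix is a suitable multiple of $\eta h^3$, then the error on a fixed
time interval is at least a constant times $h$, uniformly in $\eta$.
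For the Strang method, the initial matrix can be fixed as well. With
another choice of $R$ and a rank-one initial matrix integrated at rank
two, the error at time $t\le1$ is $\kappa te^th+O(h^2)$ with
$\kappa>1/20$, again uniformly in $\eta$. The exact solutions have
slowly varying factors. The rapid rotation that destroys the order is
generated by the substeps of the method.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A(t)$ solve the matrix differential equation
\begin{equation}\label{eq:ode}
 \dot A(t)=F(A(t)),\qquad A(0)=A^0.
\end{equation}
In dynamical low-rank approximation, $A(t)$ is approximated by a
rank-$r$ matrix $Y=USV^\top$ whose velocity is the tangential part of
$F(Y)$ \cite{KL}. Lubich and Oseledets \cite{LO} split this part into
three terms, each of which gives an equation for a single factor.
Solving the three equations in succession is the Lie step of projector
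splitting. Compositions of Lie steps and their adjoints give the Strang
method and methods of any classical order; see \cite[Section~3.3]{LO}
and \cite{HLW,Yoshida}. The classical error bounds deteriorate as the
smallest retained singular value decreases, and a bound without this
defect is called \emph{robust}. For the Lie and Strang methods, Kieri,
Lubich, and Walach \cite{KLW} obtained the robust bound
\[
 \norm{Y^n-A(t_n)}\le C(\delta+\eps+h),
\]
in which $\delta$ measures the initial error and $\eps$ the normal
component of $F$.

Zhang \cite{Zhang} recently proved that $h$ cannot be replaced by $h^2$
for the Strang method. That counterexample consists of a pair of
nonautonomous $3\times3$ equations for each stepsize $h=2^{-j^2}$, with
a forcing of period $4h$. It gives an error of at least a constant times
$h^2\sqrt{\log(1/h)}$. Higher robust orders have been reached by other
constructions: projected Runge--Kutta methods \cite{KV},
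basis-update-and-Galerkin integrators \cite{CEKL,HKS,Kusch,ZhangBUG},
and projector splitting with prescribed Runge--Kutta increments
\cite{ZhangHu}. These works do not decide whether a longer composition
can recover the lost order, or whether the loss can occur for an
equation that is not tuned to the stepsize.

We answer both questions for exactly solved subflows.
Theorem~\ref{thm:barrier} shows that \emph{every} consistent composition
with real coefficients has robust order exactly one. The vector field is
smooth and autonomous, and it is the same for all methods and stepsizes.
The lower bound is a constant times $h$ for every sufficiently small
$h$, however small the perturbation that causes it. In this theorem the
small initial singular value depends on $h$.
Theorem~\ref{thm:fixed} removes that dependence for the Strang method:
on a single initial value problem, integrated with an overestimated
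rank, the method converges with order exactly one.
Theorem~\ref{thm:variable} shows that quasi-uniform variable stepsizes
do not restore the robust order of the Strang method. Our examples have
rank two, as in \cite{Zhang}, but size $6\times6$.

Two ideas are taken from \cite{Zhang}. The directions belonging to a
singular value of size $O(h^3)$ are made to turn through an angle of
order one per step, and the quantities that determine the rank are
divided by this small scale. What is new is the source of the rotation.
In \cite{Zhang} the exact solution is forced to rotate rapidly. Here the
perturbation vanishes along the exact solution, whose factors vary
slowly. It is felt only by the substeps, which leave the exact
trajectory by a distance of order $h$ and then return. The method thus
supplies its own resonant forcing, whatever its coefficients and
stepsize.

Section~\ref{sec:method} defines the methods and proves the first-order
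upper bound. Section~\ref{sec:construction} gives the equations and
states the theorems. Section~\ref{sec:local} computes the error of one
Lie step, and Section~\ref{sec:global} sums these errors.
Appendix~\ref{app:cofactor} proves the rank and projector estimates.

\section{Assumptions and the exact composition step}
\label{sec:method}

We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm
and inner product, and $\Mr$ for the manifold of real rank-$r$ matrices
of a given size. If $Q$ and $P$ are the orthogonal projectors onto the
column and row spaces of $Y\in\Mr$, then the orthogonal projector onto
$T_Y\Mr$ is
\[
 \Pi(Y)X=XP-QXP+QX.
\]
We use the assumptions of \cite{KLW,Zhang} for autonomous equations. For
all matrices $X,X'$ and all $Y\in\Mr$,
\begin{gather}
 \norm{F(X)}\le B_F,\qquad \norm{F(X)-F(X')}\le L_F\norm{X-X'},
 \label{eq:bounds}\\
 \norm{F(Y)-\Pi(Y)F(Y)}\le\eps,\qquad \norm{Y^0-A^0}\le\delta.
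 \label{eq:defect}
\end{gather}

The factors $U,S,V$, where $U$ and $V$ have $r$ orthonormal columns,
enter the method only through the \emph{state}
$(X,Q,P)=(USV^\top,UU^\top,VV^\top)$. A substep of length $\tau\in\R$
solves one of the following equations exactly, with $Q$ and $P$ frozen,
while its running time $\theta$ goes from $0$ to $\tau$:
\begin{equation}\label{eq:substeps}
\begin{array}{c|c|c}
\text{substep}&\text{matrix equation}&\text{update at the endpoint}\\
\hline
K_\tau&\dot X=F(X)P&Q\text{ from the column space of }X\\
S_\tau&\dot X=-QF(X)P&\text{none}\\
L_\tau&\dot X=QF(X)&P\text{ from the row space of }X.
\end{array}
\end{equation}
In practice the updates are QR factorizations. A run is
\emph{rank-admissible} if every substep ends at a matrix of rank $r$, so
that all updates are uniquely determined. The initial core may be
singular, provided that the initial bases are specified.

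Put
\[
 \Lambda^+_\tau:=L_\tau\circ S_\tau\circ K_\tau,\qquad
 \Lambda^-_\tau:=K_\tau\circ S_\tau\circ L_\tau.
\]
We refer to both maps as \emph{Lie steps}; each is the adjoint of the
other. A \emph{composition} is a method
\begin{equation}\label{eq:composition}
 \Psi_h:=\Lambda^{\varsigma_s}_{\gamma_sh}\circ\cdots\circ
 \Lambda^{\varsigma_1}_{\gamma_1h},\qquad
 \varsigma_j=\pm1,\quad \gamma_j\in\R\setminus\{0\},\quad
 \sum_{j=1}^s\gamma_j=1.
\end{equation}
Its iterates are denoted by $Y^n$, and $t_n:=nh$. The Strang method is
$\Lambda^-_{h/2}\circ\Lambda^+_{h/2}$, in which the two middle substeps
merge into $L_h$. Compositions of Strang steps, such as those of
\cite{Yoshida}, also have the form \eqref{eq:composition}. Splittings
with other orderings of the three flows are not considered here.

A composition has \emph{robust order $p$} if, for every $T>0$, there are
$C$ and $h_0>0$ such that every rank-admissible run with $h\le h_0$
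satisfies
\begin{equation}\label{eq:robust}
 \max_{t_n\le T}\norm{Y^n-A(t_n)}\le C(\delta+\eps+h^p).
\end{equation}
The constants may depend on the method, the dimensions, $T$, $B_F$,
$L_F$, and bounds for derivatives of $F$ of any order. They may not
depend on $\delta$, $\eps$, or a singular value. The first-order bound
of \cite{KLW} extends to all compositions, and we include the short
argument.

\begin{proposition}[First-order bound]\label{prop:upper}
Under \eqref{eq:bounds}--\eqref{eq:defect}, every composition has robust
order one.
\end{proposition}

\begin{proof}
During a Lie step from $Y$, all matrices stay within $3B_F|\tau|$ of
$Y$. Let $Y_*\in\Mr$ be the input of its S substep, with projectors $Q$
and $P$. In either ordering, the K substep uses this $P$ and the L
substep uses this $Q$. The increment of the Lie step is therefore
\[
 \tau\Pi(Y_*)F(Y_*)+O(\tau^2)=\tau F(Y)+O(|\tau|\eps+\tau^2).
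\]
Summation over the $s$ stages gives
$Y^{n+1}=Y^n+hF(Y^n)+O(h\eps+h^2)$. Also
$A(t_{n+1})=A(t_n)+hF(A(t_n))+O(h^2)$. The discrete Gronwall inequality
now gives \eqref{eq:robust} with $p=1$.
\end{proof}

\section{The counterexample equations}
\label{sec:construction}

The solutions are Kronecker products of two factors. A $2\times2$ factor
of rank one records the time spent in each of the three subflows. The
perturbation reads the differences between these times and acts on the
small singular value of a $3\times3$ factor. The tangential field then
converts the rotation of the associated directions into an error in the
dominant part of the solution.

Let $E_{jk}$ be the $3\times3$ matrix units and $\be_1,\be_2,\be_3$ the
coordinate vectors. Set
\[
 \Omega:=E_{31}-E_{13},\qquad J:=E_{32}-E_{23},\qquad
 I_0:=E_{22}+E_{33},
\]
\[
 \Gamma:=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
 \brho_\alpha:=\begin{pmatrix}\cos\alpha\\ \sin\alpha\end{pmatrix}.
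\]
For $\alpha,\beta,c\in\R$ and $Z\in\R^{3\times3}$, define
\begin{equation}\label{eq:chart}
 \X(\alpha,\beta,c,Z):=e^c\,\brho_\alpha\brho_\beta^\top\otimes
 e^{c\Omega}Z\in\R^{6\times6}.
\end{equation}
Conversely, split $X\in\R^{6\times6}$ into $3\times3$ blocks $X_{jk}$.
On the open set $\{X_{11}\ne0\}$, define the smooth functions
\begin{equation}\label{eq:coordinates}
\begin{aligned}
 \alpha&:=\arctan\frac{\ip{X_{21}}{X_{11}}}{\norm{X_{11}}^2},&
 \beta&:=\arctan\frac{\ip{X_{12}}{X_{11}}}{\norm{X_{11}}^2},\\
 c&:=\log\norm X,& Z&:=e^{-c\Omega}X_{11}/\norm{X_{11}}.
\end{aligned}
\end{equation}
They recover the arguments of \eqref{eq:chart} on the compact set
\[
 \mathcal K:=\{\X(\alpha,\beta,c,Z):
 |\alpha|,|\beta|,|c|\le\tfrac32,\ \norm Z=1\}.
\]
Fix $\chi\in C_c^\infty(\{X_{11}\ne0\})$ with $\chi=1$ on $\mathcal K$.

Put $x:=c-\beta$ and $y:=\alpha-c$. For a parameter $\mu\in[0,1]$, let
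\begin{align}
 B(Z)&:=\be_1(JZ\be_1)^\top-(JZ\be_1)\be_1^\top,\label{eq:B}\\
 N&:=24(x^2-y^2)J+24\mu(3x^2+4xy+3y^2)I_0.\label{eq:N}
\end{align}
With $\alpha,\beta,c,Z$ given by \eqref{eq:coordinates}, define
\begin{align*}
 M(X)&:=\chi(X)\bigl[(I+\Gamma\otimes I+I\otimes\Omega)X
 +X(\Gamma^\top\otimes I+I\otimes B(Z))\bigr],\\
 R_\mu(X)&:=\chi(X)\,\X\bigl(\alpha,\beta,c,N-\ip NZZ\bigr),
\end{align*}
and extend both fields by zero. The right-hand side of \eqref{eq:ode} is
\begin{equation}\label{eq:field}
 F:=M+\eta R_\mu,\qquad 0<\eta\le1.
\end{equation}
For $\sigma\ge0$, the initial data are
\begin{equation}\label{eq:initial}
 Y^0=A^0:=\X(0,0,0,Z^0),\qquad
 Z^0:=\frac{E_{11}+\sigma E_{22}}{\sqrt{1+\sigma^2}}.
\end{equation}
We take $r=2$. The initial bases $U_0=V_0$ consist of the first two
coordinate vectors of $\R^6$. For $\sigma>0$ they are the singular
vectors of $Y^0$.

\begin{theorem}[Main result]\label{thm:barrier}
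Fix a composition \eqref{eq:composition}, and let $\mu=0$. For all but
finitely many $\lambda>0$ there are $T\in(0,1]$ and $h_0,c_0>0$,
depending only on the composition and on $\lambda$, with the following
property. For every $0<\eta\le1$ and $0<h\le h_0$, the run with
$\sigma=\lambda\eta h^3$ is rank-admissible on $[0,T]$, and
\begin{equation}\label{eq:lower}
 \norm{Y^n-A(t_n)}\ge c_0h\qquad\text{for } T/2\le t_n\le T.
\end{equation}
Consequently, no composition has robust order $p>1$.
\end{theorem}

Since $c_0$ and $h_0$ do not depend on $\eta$, the conclusion persists if
$\eps$ in \eqref{eq:robust} is replaced by any function of $\eps$ that
tends to zero with $\eps$.

\begin{theorem}[A fixed problem for the Strang method]\label{thm:fixed}
For every sufficiently small $\mu>0$ there are $\kappa>1/20$ and
$C,h_0>0$, depending only on $\mu$, with the following property. For
every $0<\eta\le1$, $0<h\le h_0$, and $0\le\sigma\le\eta h^3$, the Strang
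run is rank-admissible on $[0,1]$, and
\begin{equation}\label{eq:asymptotic}
 \Bigl|\,\norm{Y^n-A(t_n)}-\kappa\,t_ne^{t_n}h\,\Bigr|\le Ch^2
 \qquad\text{for } t_n\le1.
\end{equation}
\end{theorem}

For $\sigma=0$ and any fixed $\eta$, neither the equation nor the initial
factors depend on $h$. The exact solution then has rank one, which is a
case of over-approximation in the sense of \cite{LO}.

\begin{theorem}[Variable stepsizes]\label{thm:variable}
Let $\mu=0$ and $0<q\le1$. There are $T\in(0,1]$ and $h_0,c_0>0$,
depending only on $q$, with the following property. Let $0<\eta\le1$,
$0<h\le h_0$, and $\sigma=\eta h^3$. Then the Strang run on any grid with
$t_0=0$ and $qh\le t_{n+1}-t_n\le h$ is rank-admissible on $[0,T]$ and
satisfies \eqref{eq:lower}.
\end{theorem}

\begin{proposition}[Uniform bounds and the exact solution]
\label{prop:family}
The field \eqref{eq:field} is smooth and compactly supported, and each of
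its derivatives is bounded uniformly in $\mu$ and $\eta$. Assumptions
\eqref{eq:bounds}--\eqref{eq:defect} hold with fixed $B_F$ and $L_F$,
with $\delta=0$, and with $\eps=C_R\eta$ for a fixed constant $C_R$. The
exact solution is
\begin{equation}\label{eq:exact}
 A(t)=\X(t,t,t,Z^0),\qquad 0\le t\le1,
\end{equation}
and $R_\mu(A(t))=0$.
\end{proposition}

\begin{proof}
The bounds follow from the compact support of $\chi$. The matrix $M(Y)$
has the form $D_1Y+YD_2$. It is the velocity at $\theta=0$ of the curve
$e^{\theta D_1}Ye^{\theta D_2}$, which has constant rank, and so it is
tangent at $Y$. Hence we may take $C_R:=\sup_{\mu,X}\norm{R_\mu(X)}$.

Set
\begin{equation}\label{eq:H}
 H:=ZB(Z)+\eta\bigl(N-\ip NZZ\bigr).
\end{equation}
On $\mathcal K$,
\begin{equation}\label{eq:F-chart}
 F=e^c\bigl(\Gamma\brho_\alpha\brho_\beta^\top
 +\brho_\alpha(\Gamma\brho_\beta)^\top\bigr)\otimes e^{c\Omega}Z
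 +\X(\alpha,\beta,c,Z+\Omega Z+H),
\end{equation}
while the derivative of \eqref{eq:chart} along a curve is
\begin{equation}\label{eq:X-dot}
 e^c\bigl(\dot\alpha\,\Gamma\brho_\alpha\brho_\beta^\top
 +\dot\beta\,\brho_\alpha(\Gamma\brho_\beta)^\top\bigr)
 \otimes e^{c\Omega}Z
 +\X\bigl(\alpha,\beta,c,\dot c\,(Z+\Omega Z)+\dot Z\bigr).
\end{equation}
These agree when $\dot\alpha=\dot\beta=\dot c=1$ and $\dot Z=H$. Along
\eqref{eq:exact} we have $N=0$ and $B(Z^0)=0$, so $H=0$.
\end{proof}

The theorems extend to every $r\ge2$ and all matrices with at least
$r+4$ rows and columns. Append an identity block of size $r-2$ and zeros
to $Y^0$. Extend $D_1$, $D_2$, and $R_\mu$ by zero blocks, as functions of
the leading $6\times6$ block, and multiply by a further cutoff. The
substeps then leave the appended blocks unchanged.

\section{The error in one Lie step}
\label{sec:local}

For unit vectors $\bu,\bv\in\R^3$, write $Q_{\bu}:=I-\bu\bu^\top$ and
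$P_{\bv}:=I-\bv\bv^\top$. We call a state \emph{reduced} if
\[
 X=\X(\alpha,\beta,c,Z)\in\mathcal K,\qquad \norm Z=1,\qquad
 \bu^\top Z=0,\qquad Z\bv=0,
\]
\[
 Q=\brho_\alpha\brho_\alpha^\top\otimes
 e^{c\Omega}Q_{\bu}e^{-c\Omega},\qquad
 P=\brho_\beta\brho_\beta^\top\otimes P_{\bv}.
\]
The initial state is reduced, with $\bu=\bv=\be_3$.

\begin{lemma}[Reduced substeps]\label{lem:reduced}
Starting from a reduced state, and as long as
$|\alpha|,|\beta|,|c|\le3/2$, the substeps are given by
\begin{equation}\label{eq:reduced}
\begin{array}{c|c|c|c}
&(\dot\alpha,\dot\beta,\dot c)&\dot Z&\text{null vectors}\\
\hline
K&(1,0,1)&HP_{\bv}&\dot\bv=0\\
S&(0,0,-1)&\bu\bu^\top\Omega Z-Q_{\bu}HP_{\bv}
 &\dot\bu=\Omega\bu,\ \dot\bv=0\\
L&(0,1,1)&-\bu\bu^\top\Omega Z+Q_{\bu}H&\dot\bu=-\Omega\bu.
\end{array}
\end{equation}
If the endpoint has rank two, then the output state is reduced. The
vector $\bu$ after K, and the vector $\bv$ after L, is the corresponding
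unit null vector of the new $Z$.
\end{lemma}

\begin{proof}
The system \eqref{eq:reduced} preserves $Z\bv=0$ in K and S, because
$Z\bv$ solves a homogeneous linear equation there. In S and L it
preserves $|\bu|=1$ and $\bu^\top Z=0$, because $\Omega$ is
skew-symmetric. Since $B(Z)$ is also skew-symmetric,
\[
 \ip Z{\dot Z}=\pm\ip ZH=\pm\eta\ip NZ(1-\norm Z^2).
\]
Thus $\norm Z=1$ is preserved and \eqref{eq:F-chart} applies.

The projector $P$ is constant in K and S. In S and L, both $\alpha$ and
$e^{c\Omega}\bu$ are constant, and hence so is $Q$. Right multiplication
of \eqref{eq:F-chart} by $P$ removes the term with $\Gamma\brho_\beta$
and replaces $H$ by $HP_{\bv}$. Left multiplication by $Q$ removes the
term with $\Gamma\brho_\alpha$ and replaces $\Omega Z+H$ by
$Q_{\bu}(\Omega Z+H)$. Comparison with \eqref{eq:X-dot} shows that
\eqref{eq:reduced} yields solutions of \eqref{eq:substeps}, which are
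unique. The last assertion follows by reading off the column and row
spaces from \eqref{eq:chart}.
\end{proof}

A Lie step of length $\tau$ therefore takes $\alpha=\beta=c=t$ to
$\alpha=\beta=c=t+\tau$. In between, the pair $(x,y)$ traverses a
triangle:
\begin{equation}\label{eq:triangle}
\begin{array}{c|c|c|c}
&K&S&L\\
\hline
\Lambda^+_\tau&(\theta,0)&(\tau-\theta,\theta)&(0,\tau-\theta)\\
\Lambda^-_\tau&(\theta-\tau,0)&(-\theta,\theta-\tau)&(0,-\theta).
\end{array}
\end{equation}
Let $Z^n$ be the value of $Z$ after $n$ complete steps. By
\eqref{eq:exact},
\begin{equation}\label{eq:error-Z}
 \norm{Y^n-A(t_n)}=e^{t_n}\norm{Z^n-Z^0}.
\end{equation}

We describe the small singular value and its directions by three complex
numbers. For $\bz\in\R^3$ put $\hat z:=z_2+\iu z_3$, and let
\[
 \ell(X):=\ip X{I_0}+\iu\ip XJ,\qquad\text{so that}\qquad
 \ell(\bu\bv^\top)=\hat u\,\overline{\hat v}.
\]
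With $\cof Z$ denoting the cofactor matrix, define
\begin{equation}\label{eq:wab}
 w:=\frac{\ell(\cof Z)}{\eta h^3},\qquad
 a:=\frac{\hat u^2}{|\hat u|^2},\qquad
 b:=\frac{\hat v^2}{|\hat v|^2}.
\end{equation}
The unit numbers $a$ and $b$ do not depend on the signs of $\bu$ and
$\bv$. Initially,
\begin{equation}\label{eq:w-initial}
 w=\frac{\sigma}{(1+\sigma^2)\eta h^3},\qquad a=b=-1,\qquad
 \norm{Z^0-E_{11}}\le\sigma.
\end{equation}

Fix constants $\bar\gamma$ and $W$. We consider Lie steps that start from
a reduced state and satisfy
\begin{equation}\label{eq:hypothesis}
\begin{gathered}
 \alpha=\beta=c\in[-\tfrac54,\tfrac54],\qquad |\tau|\le\bar\gamma h,\\
 \norm{Z-E_{11}}\le h,\qquad |w|\le W.
\end{gathered}
\end{equation}
In this section and in the appendix, $h$ is sufficiently small. Its
threshold and all $O(\cdot)$ constants depend only on $\bar\gamma$ and
$W$; in particular, they are independent of $\eta$. Throughout such a
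step,
\begin{equation}\label{eq:apriori}
 Z=E_{11}+O(h),\qquad N=O(h^2),\qquad u_1,v_1=O(h).
\end{equation}
The first two estimates follow from \eqref{eq:reduced} and
\eqref{eq:triangle}. The last follows from $\bu^\top Z\be_1=0$ and
$\be_1^\top Z\bv=0$. In particular, $|\hat u|$ and $|\hat v|$ equal
$1+O(h^2)$. A subscript $+$ will denote an endpoint value.

\begin{lemma}[Ranks and projectors]\label{lem:rank}
Assume \eqref{eq:hypothesis}, and put $g:=(2\tau/h)^3$. Consider a
substep of $\Lambda^\pm_\tau$ such that each earlier substep of this Lie
step ended with $w\ne0$. Then
\begin{equation}\label{eq:w-steps}
\begin{aligned}
 K:\quad&w_+=w+g(\iu+3\mu)+O(h),&&b_+=b,\\
 S:\quad&w_+=w-4\mu g\,(1+w/\bar w)+O(h),&&a_+=a+O(h),\quad b_+=b,\\
 L:\quad&w_+=w+g(-\iu+3\mu)+O(h),&&a_+=a+O(h).
\end{aligned}
\end{equation}
If $w_+\ne0$, then the endpoint has rank two and
\begin{equation}\label{eq:phase}
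 a_+\bar b_+=w_+/\bar w_+.
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{app:cofactor}. We next compute the
effect of a Lie step on $Z$. For $d\in\mathbb C$, put
$G(d):=(\re d)E_{12}+(\im d)E_{13}$.

\begin{lemma}[Error of one Lie step]\label{lem:local}
A rank-admissible step $\Lambda^\pm_\tau$ satisfying
\eqref{eq:hypothesis} maps $Z$ to
\begin{equation}\label{eq:local}
 Z+\tau\be_1(JZ\be_1)^\top\pm\frac{\tau^2}{8}G(d)+O(h^3),\qquad
 d:=\bar ab-1+a-b,
\end{equation}
where $a$ and $b$ are taken at the beginning of the S substep.
\end{lemma}

\begin{proof}
Write $\bp:=JZ\be_1$. By \eqref{eq:apriori}, $\bp=O(h)$ and
\begin{equation}\label{eq:H-expansion}
 H=\be_1\bp^\top+O(h^2),\qquad Q_{\bu}H=\be_1\bp^\top+O(h^2).
\end{equation}
The second identity uses $Q_{\bu}ZB(Z)=ZB(Z)$.

We first show that the terms $\pm\bu\bu^\top\Omega Z$ in
\eqref{eq:reduced} cancel to the required order. Mark values in the S and
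L substeps by subscripts. In either ordering,
$\bu_L(\tau-\theta)=\bu_S(\theta)$. The difference
$D(\theta):=Z_S(\theta)-Z_L(\tau-\theta)$ vanishes at one end of the
interval, because the two substeps are adjacent. Moreover,
\[
 \dot D=\bu_S\bu_S^\top\Omega D+O(h)=O(h).
\]
Hence $D=O(h^2)$, and the two terms together contribute
$\int_0^\tau\bu_S\bu_S^\top\Omega D\,d\theta=O(h^3)$.

From now on, let $\bu$ and $\bv$ be the vectors at the beginning of the S
substep, and put $\bq:=u_3J\bu$. Since $J\be_1=0$ and
$\Omega\be_1=\be_3$, equations \eqref{eq:reduced} and
\eqref{eq:H-expansion} show that, up to $O(h)$, the derivative $\dot\bp$
equals $0$ in K, $\bq$ in S, and $-\bq$ in L. Let $\bp_0$ be the value at
the beginning of the Lie step. Up to $O(h^3)$, integration gives
\[
 \int_K\bp\,d\theta=\tau\bp_0,\qquad
 \int_S\bp\,d\theta=\int_L\bp\,d\theta=\tau\bp_0\pm\frac{\tau^2}2\bq,
\]
with the sign of $\Lambda^\pm_\tau$. The K and S substeps use the same
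projector $P_{\bv}$. Up to $O(h^3)$, the increment of $Z$ is therefore
\[
 \be_1\Bigl(P_{\bv}\!\int_K\bp-P_{\bv}\!\int_S\bp+\int_L\bp\Bigr)^{\!\top}
 =\tau\be_1\bp_0^\top
 \pm\frac{\tau^2}2\,u_3(\bv^\top J\bu)\,\be_1\bv^\top.
\]
Put $\nu:=\hat u/|\hat u|$ and $\xi:=\hat v/|\hat v|$. Up to $O(h)$, we
have $u_3=\im\nu$, $\bv^\top J\bu=-\im(\nu\bar\xi)$, and
$\be_1\bv^\top=G(\xi)$. Finally,
\[
 -\im(\nu)\im(\nu\bar\xi)\,\xi
 =\tfrac14(\nu-\bar\nu)(\nu-\bar\nu\xi^2)
 =\tfrac14(a-b-1+\bar ab).\qedhere
\]
\end{proof}

\begin{proposition}[Error of consecutive Lie steps]\label{prop:sum}
Consider $k\le2/h$ consecutive rank-admissible steps
$\Lambda^{\varsigma_j}_{\tau_j}$ from the initial state, each satisfying
\eqref{eq:hypothesis}. Let $Z_j$ be the value of $Z$ after step $j$, and
let $d_j$ be the number $d$ of that step. Then
\begin{equation}\label{eq:sum}
 Z_k-Z^0=\frac18\,G\Bigl(\sum_{j=1}^k\varsigma_j\tau_j^2d_j\Bigr)+O(kh^3),
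\end{equation}
and hence
\begin{equation}\label{eq:sum-bound}
 \norm{Z_k-E_{11}}\le\sigma+\frac12\sum_{j=1}^k\tau_j^2+O(kh^3).
\end{equation}
\end{proposition}

\begin{proof}
Since $J\be_1=0$ and $JG(d)=0$, equation \eqref{eq:local} gives
$JZ_j=JZ^0+O(jh^3)$. As $JZ^0\be_1=0$, it follows that
$JZ_j\be_1=O(h^2)$. The second term in \eqref{eq:local} is thus $O(h^3)$
in every step, and summation proves \eqref{eq:sum}. For
\eqref{eq:sum-bound}, use $\norm{G(d)}=|d|\le4$ and \eqref{eq:w-initial}.
\end{proof}

\section{From the one-step error to the global error}
\label{sec:global}

\subsection{Arbitrary compositions}

For $\mu=0$, the variable $w$ returns to its starting value after each
Lie step, up to $O(h)$, while the null vectors turn through a definite
angle.

\begin{lemma}[Rotation of the null vectors]\label{lem:rotation}
Fix $\lambda,\bar\gamma>0$, and let $\mu=0$ and $\sigma=\lambda\eta h^3$.
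There is $T_*\in(0,1]$ such that, for all sufficiently small $h$, any
$k\le T_*/h$ consecutive Lie steps with $|\tau_j|\le\bar\gamma h$,
started from the initial state, are rank-admissible. Let $b_j$ be the
value of $b$ after step $j$, and put
\[
 \varphi_j:=\arctan\bigl((2\tau_j/h)^3/\lambda\bigr).
\]
Then, regardless of the signs $\varsigma_j$,
\begin{align}
 b_j&=e^{2\iu\varphi_j}b_{j-1}+O(jh),\label{eq:b-rotation}\\
 \ip{Z_k-Z^0}{E_{13}}&=\frac18\sum_{j=1}^k\tau_j^2
 \bigl(-\sin2\varphi_j+\im(b_j-b_{j-1})\bigr)+O(k^2h^3).
 \label{eq:Z13}
\end{align}
All constants and thresholds depend only on $\lambda$ and $\bar\gamma$.
\end{lemma}

\begin{proof}
Suppose that a step satisfies \eqref{eq:hypothesis} with $W=2\lambda$ and
starts with $|w-\lambda|\le\lambda/2$. By Lemma~\ref{lem:rank}, the
values after its three substeps are
\begin{equation}\label{eq:three-values}
 w\pm\iu g+O(h),\qquad w\pm\iu g+O(h),\qquad w+O(h),
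\end{equation}
with the sign of $\Lambda^\pm_\tau$. Their real parts are at least
$\lambda/4$, so the step is rank-admissible. After $j\ge1$ such steps,
\eqref{eq:w-initial}, \eqref{eq:three-values}, and \eqref{eq:sum-bound}
give
\[
 w=\lambda+O(jh),\qquad \norm{Z_j-E_{11}}=O(jh^2),\qquad
 |c|\le\bar\gamma jh.
\]
If $T_*$ is small, these estimates imply the hypotheses for the next step
whenever $jh\le T_*$. The hypotheses hold initially, and so they hold for
all $k$ steps.

In the rest of the proof, equalities hold up to $O(jh)$. By
\eqref{eq:phase} and \eqref{eq:w-initial}, we have $a=b$ at both ends of
step $j$. At the beginning of its S substep, $a\bar b=e^{\pm2\iu\varphi_j}$.

For $\Lambda^+$, the K substep keeps $b$, and the S and L substeps keep
$a$. At the beginning of S we therefore have $(a,b)=(b_j,b_{j-1})$. This
gives \eqref{eq:b-rotation} and
\[
 d_j=e^{-2\iu\varphi_j}-1+b_j-b_{j-1}.
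\]
For $\Lambda^-$, the L substep keeps $a$, and the S and K substeps keep
$b$. Now $(a,b)=(b_{j-1},b_j)$ at the beginning of S. This again gives
\eqref{eq:b-rotation}, and
\[
 -d_j=1-e^{2\iu\varphi_j}+b_j-b_{j-1}.
\]
In both cases $\im(\varsigma_jd_j)=-\sin2\varphi_j+\im(b_j-b_{j-1})$.
Substitution into \eqref{eq:sum} proves \eqref{eq:Z13}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
For the composition \eqref{eq:composition}, the angles are periodic in
$j$, with $\varphi_j=\arctan(8\gamma_j^3/\lambda)$ for $1\le j\le s$.
Define
\begin{align*}
 \kappa(\lambda)&:=\frac18\sum_{j=1}^s\gamma_j^2\sin2\varphi_j
 =2\lambda\sum_{j=1}^s\frac{\gamma_j^5}{\lambda^2+64\gamma_j^6},\\
 \zeta(\lambda)&:=\prod_{j=1}^se^{2\iu\varphi_j}
 =\prod_{j=1}^s\frac{\lambda+8\iu\gamma_j^3}{\lambda-8\iu\gamma_j^3}.
\end{align*}
Since $\sum_j\gamma_j=1$, there is a number $\gamma>0$ such that $\gamma$
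and $-\gamma$ occur with different multiplicities among the coefficients.
At $\lambda=8\iu\gamma^3$, the rational function $\kappa$ then has a
pole, and $\zeta$ has a zero or a pole. Thus neither $\kappa$ nor
$\zeta-1$ vanishes identically. We fix any $\lambda>0$ outside the finite
set of their zeros.

Apply Lemma~\ref{lem:rotation} with $k=ns$ and $t_n\le T_*/s$. For each
$j\in\{0,\ldots,s\}$, equation \eqref{eq:b-rotation} gives
\[
 b_{(l+1)s+j}=\zeta\,b_{ls+j}+O(t_n),\qquad 0\le l\le n-2.
\]
Summing over $l$ and using $|b|=1$ and $\zeta\ne1$, we obtain
\[
 \sum_{l=0}^{n-1}b_{ls+j}=O(1+nt_n).
\]
The terms $\im(b_j-b_{j-1})$ therefore contribute $O(h^2+t_n^2h)$ to
\eqref{eq:Z13}. Hence
\begin{equation}\label{eq:drift}
 \bigl|\ip{Z^n-Z^0}{E_{13}}+\kappa(\lambda)\,t_nh\bigr|
 \le C(h^2+t_n^2h),
\end{equation}
with $C$ independent of $\eta$, $h$, and $n$. Choose $T\le T_*/s$ with
$CT\le|\kappa(\lambda)|/4$, and then choose $h_0\le T/2$ small enough for
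Lemma~\ref{lem:rotation} and for $Ch_0\le|\kappa(\lambda)|T/8$. Equations
\eqref{eq:drift} and \eqref{eq:error-Z} give \eqref{eq:lower} with
$c_0=|\kappa(\lambda)|T/4$.

Finally, let $p>1$ and take $\eta=h^p$. By Proposition~\ref{prop:family},
$\delta+\eps+h^p=(C_R+1)h^p$, while all bounds on $F$ and its derivatives
are uniform. Thus \eqref{eq:lower} contradicts \eqref{eq:robust} as
$h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variable}]
Apply Lemma~\ref{lem:rotation} with $\lambda=1$ and $k=2n$. Since
$t_n/h\le n\le t_n/(qh)$, this is possible for $t_n\le qT_*/2$. Write
$\Delta_l:=t_{l+1}-t_l$. Both halves of step $l$ have the angle
\[
 \psi_l:=\arctan\bigl((\Delta_l/h)^3\bigr)\in[\psi_*,\pi/4],\qquad
 \psi_*:=\arctan(q^3)>0.
\]
Let $m_l:=b_{2l+1}$ be the value of $b$ between the two halves. By
\eqref{eq:b-rotation},
\[
 b_{2l+2}-b_{2l}=2\iu\sin(2\psi_l)\,m_l+O(t_n),\qquad
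 m_{l+1}=e^{2\iu(\psi_l+\psi_{l+1})}m_l+O(t_n).
\]
The first identity turns \eqref{eq:Z13} into
\[
 -\ip{Z^n-Z^0}{E_{13}}
 =\frac1{16}\sum_{l=0}^{n-1}\Delta_l^2\sin(2\psi_l)(1-\re m_l)+O(t_n^2h).
\]
Every term of this sum is nonnegative. The second identity gives
\[
 (1-\re m_l)+(1-\re m_{l+1})\ge2-2\cos2\psi_*-O(t_n).
\]
Grouping the terms in pairs, we find
\[
 -\ip{Z^n-Z^0}{E_{13}}\ge c_1t_nh-C(h^2+t_n^2h),
\]
where $c_1>0$ and $C$ depend only on $q$. We choose $T$ and $h_0$ as after
\eqref{eq:drift}.
\end{proof}

\subsection{The fixed problem}

For small $\mu>0$, the recursion for $w$ has an attracting fixed point.
The Strang method then creates a singular value of size $\eta h^3$ even
when $\sigma=0$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Both halves of a Strang step have $g=1$. Omitting the $O(h)$ terms in
\eqref{eq:w-steps} gives the model step $w\mapsto\mathcal T(w)$, where
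\begin{gather*}
 \mathcal S(z):=z-4\mu(1+z/\bar z),\\
 z_1:=w+\iu+3\mu,\qquad z_2:=\mathcal S(z_1)-2\iu+6\mu,\qquad
 \mathcal T(w):=\mathcal S(z_2)+\iu+3\mu.
\end{gather*}
The numbers $z_1$ and $z_2$ are the inputs of the two S substeps. We
first study this model, then transfer the result to $h>0$, and finally
sum the errors.

\emph{The model.} On the strip $|\im w|\le1/4$ and for small $\mu$, we
have $|z_1|,|z_2|\ge1/2$ and
\begin{equation}\label{eq:model}
 \mathcal T(w)=w+\mu f(w)+O(\mu^2),\qquad
 f(w):=4-4\,\frac{w+\iu}{\bar w-\iu}-4\,\frac{w-\iu}{\bar w+\iu}.
\end{equation}
The remainder is $O(\mu^2)$ in the $C^1$ norm, and $f$ is bounded and
Lipschitz on the strip. For real $w$,
\[
 f(w)=\frac{4(3-w^2)}{1+w^2},\qquad f(\sqrt3)=0,\qquad
 f'(\sqrt3)=-2\sqrt3.
\]
The two fractions in \eqref{eq:model} equal $e^{2\iu\arg(w\pm\iu)}$. At
$w=\sqrt3$ the arguments are $\pm\pi/6$, and both have derivative
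$\sqrt3/4$ with respect to $\im w$. Hence
$\partial f/\partial(\im w)=-2\sqrt3\,\iu$ there. The real Jacobian of $f$
at $\sqrt3$ is thus $-2\sqrt3\,I$.

Choose a closed disk $\mathcal U$ with center $\sqrt3$ and radius
$\varrho<1/8$ on which the Jacobian differs from $-2\sqrt3\,I$ by at most
one in the operator norm. For small $\mu$, the map $\mathcal T$ has
Lipschitz constant at most $1-2\mu$ on $\mathcal U$, and
$|\mathcal T(\sqrt3)-\sqrt3|=O(\mu^2)$ is at most $\mu\varrho$. Thus
$\mathcal T$ maps $\mathcal U$ into the concentric disk of radius
$(1-\mu)\varrho$, and it has a fixed point $w_\mu=\sqrt3+O(\mu)$.

Every solution of $\dot w=f(w)$ that starts in $[0,1]$ is real and
increases to $\sqrt3$. It lies within $\varrho/4$ of $\sqrt3$ after a time
$t_*$ that does not depend on the starting point. By \eqref{eq:model},
$\mathcal T$ is a consistent one-step method for this equation with
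stepsize $\mu$. For small $\mu$, its first $n_*:=\lceil t_*/\mu\rceil$
iterates therefore stay within $\varrho/4$ of the solution, and iterate
$n_*$ is within $\varrho/2$ of $\sqrt3$.

If $\re z\ge0$, $|z|\ge1/2$, and $\mu\le1/32$, then
\[
 \re\mathcal S(z)=\Bigl(1-\frac{8\mu\re z}{|z|^2}\Bigr)\re z
 \ge\frac12\re z.
\]
Consequently, for $w$ in the rectangle
\[
 \mathcal D:=\{0\le\re w\le2,\ |\im w|\le1/4\},
\]
the model values after all six substeps have real part at least $\mu$.

Let $D_\mu$ be the value of $\bar z_1/z_1-\bar z_2/z_2$ at $w=w_\mu$. Then
\[
 D_\mu=e^{-\iu\pi/3}-e^{\iu\pi/3}+O(\mu)=-\iu\sqrt3+O(\mu).
\]
Since $\sqrt3/32>1/20$, we have $\kappa:=|D_\mu|/32>1/20$ for small $\mu$.
We now fix $\mu$, and allow all further constants to depend on it.

\emph{The numerical run.} Let $w^n$ and $b^n$ be the values after $n$
Strang steps. By \eqref{eq:w-initial}, $w^0\in[0,1]$. Suppose that
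$w^0,\ldots,w^n\in\mathcal D$ and $t_{n+1}\le1$. We check
\eqref{eq:hypothesis}, with $W=5$, successively for each Lie step up to
time $t_{n+1}$. If it holds for the earlier Lie steps, then
\eqref{eq:sum-bound} gives
\[
 \norm{Z-E_{11}}\le h/4+O(h^2)\le h.
\]
Lemma~\ref{lem:rank} shows that each substep ends within $O(h)$ of its
model value. For small $h$, these values have modulus at most five and
positive real part. The steps are therefore rank-admissible, and
\begin{equation}\label{eq:w-recursion}
 w^{n+1}=\mathcal T(w^n)+O(h),\qquad \re w^{n+1}>0.
\end{equation}

Since $n_*$ is fixed, the first $n_*$ values $w^n$ differ by $O(h)$ from
the model iterates. For small $h$ they lie in $\mathcal D$, and
$w^{n_*}\in\mathcal U$. Once the $O(h)$ term in \eqref{eq:w-recursion} is
smaller than $\mu\varrho$, all later values remain in
$\mathcal U\subset\mathcal D$. This completes the induction on $[0,1]$.
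The contraction property also gives
\begin{equation}\label{eq:w-convergence}
 |w^n-w_\mu|\le C\bigl((1-2\mu)^n+h\bigr).
\end{equation}

\emph{The error.} Let $d$ and $d'$ be the numbers from
Lemma~\ref{lem:local} for the two halves of step $l$. By
\eqref{eq:w-steps}, the values of $a$ at the beginning of the two S
substeps differ by $O(h)$. The corresponding values of $b$ are exactly
$b^l$ and $b^{l+1}$. Equation \eqref{eq:phase} therefore yields
\[
 d-d'=D_\mu+b^{l+1}-b^l+O\bigl(|w^l-w_\mu|+h\bigr).
\]
The differences $b^{l+1}-b^l$ telescope. By \eqref{eq:w-convergence}, the
sum of $d-d'$ over $0\le l<n$ is $nD_\mu+O(1)$ for $t_n\le1$. Hence
\eqref{eq:sum} gives
\[
 Z^n-Z^0=\frac{t_nh}{32}\,G(D_\mu)+O(h^2).
\]
Together with \eqref{eq:error-Z}, this proves \eqref{eq:asymptotic}.
\end{proof}

\appendix
\section{The desingularized cofactor equation and rank preservation}
\label{app:cofactor}

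This appendix proves Lemma~\ref{lem:rank}. The scaled cofactor matrix
\[
 \mathcal C:=\frac{\cof Z}{\eta h^3}
\]
plays the role of the scaled cross products and determinants in
\cite[Appendix~A]{Zhang}. It has the advantage of being defined in the
same way in all three substeps, including at matrices of rank one.

\subsection{Rank and null vectors}

At a reduced state, $\bu^\top Z=0$ and $Z\bv=0$ imply
$\mathcal C=\omega\,\bu\bv^\top$ for a real number $\omega$. Thus
$w=\omega\,\hat u\,\overline{\hat v}$. By \eqref{eq:apriori},
\begin{equation}\label{eq:C-w}
 \norm{\mathcal C}\le2|w|,\qquad\text{and}\qquad
 a\bar b=w/\bar w\quad\text{if } w\ne0.
\end{equation}
At the end of any substep, $Z$ is singular, since one of its two null
vectors is retained. If $w_+\ne0$, then $\cof Z\ne0$, and so $Z$ has rank
two. The output state is then reduced, and \eqref{eq:C-w} proves
\eqref{eq:phase}. The assertions about $a$ and $b$ in \eqref{eq:w-steps}
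follow from the last column of \eqref{eq:reduced}.

\subsection{The cofactor equation}

By \eqref{eq:H}, each equation for $Z$ in \eqref{eq:reduced} has the form
\[
 \dot Z=D_1Z+ZD_2+\eta\widetilde N,\qquad D_1,D_2=O(1),
\]
where $\widetilde N$ equals $NP_{\bv}$ in K, $-Q_{\bu}NP_{\bv}$ in S, and
$Q_{\bu}N$ in L. The cofactor map is multiplicative. Differentiating
$\cof(e^{\theta D_1}Ze^{\theta D_2})$ at $\theta=0$ therefore gives
\[
 D\!\cof(Z)[D_1Z+ZD_2]=O(\norm{\cof Z}).
\]
The cofactor map is also quadratic, and expansion of the $2\times2$ minors
gives $D\!\cof(E_{11})[X]=JXJ^\top$. With \eqref{eq:apriori}, it follows
that
\[
 \dot{\mathcal C}=h^{-3}J\widetilde NJ^\top+O(1+\norm{\mathcal C}).
\]
The first term is $O(h^{-1})$, and each substep has length $O(h)$. By
\eqref{eq:C-w} and Gronwall's inequality, $\mathcal C=O(1)$ throughout the
Lie step. Since $\ell(JXJ^\top)=\ell(X)$, we obtain
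\begin{equation}\label{eq:w-integral}
 w_+=w+h^{-3}\int_0^\tau\ell(\widetilde N)\,d\theta+O(h).
\end{equation}

\subsection{The three increments}

Put
\[
 \mathfrak n:=24\iu(x^2-y^2)+24\mu(3x^2+4xy+3y^2)=O(h^2).
\]
The matrices $N$ and $N^\top$ act on $\hat z$ as multiplication by
$\mathfrak n$ and $\bar{\mathfrak n}$, respectively. Hence
\begin{gather*}
 \ell(N)=2\mathfrak n,\qquad
 \ell(N\bv\bv^\top)=\mathfrak n|\hat v|^2,\qquad
 \ell(\bu\bu^\top N)=\mathfrak n|\hat u|^2,\\
 \ell(\bu\bu^\top N\bv\bv^\top)
 =\re(\mathfrak n\,\overline{\hat u}\,\hat v)\,\hat u\,\overline{\hat v}
 =\tfrac12(\mathfrak n+\bar{\mathfrak n}\,a\bar b)\,|\hat u|^2|\hat v|^2.
\end{gather*}
Up to $O(h^4)$, the integrand in \eqref{eq:w-integral} thus equals
$\mathfrak n$ in K and L, and it equals
$-\frac12(\mathfrak n+\bar{\mathfrak n}\,a\bar b)$ in S. During S, the
product $a\bar b$ differs by $O(h)$ from its initial value $w/\bar w$.
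For both rows of \eqref{eq:triangle}, direct integration gives
\[
\begin{array}{c|c|c|c}
&K&S&L\\
\hline
h^{-3}\int_0^\tau\mathfrak n\,d\theta&g(\iu+3\mu)&8\mu g&g(-\iu+3\mu),
\end{array}
\]
where $g=8\tau^3/h^3$. Substituting these values into
\eqref{eq:w-integral} proves \eqref{eq:w-steps}. \qed

\end{document}
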